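# KDE Paring at a Superpolynomial Rate: The Gaussian Kernel with Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** KDE paring replaces a kernel density estimate (KDE) on $n$ points by a KDE on $m$ equally weighted points, whose locations and common bandwidth may be chosen freely. Freedman and Kisilev bounded the squared $L_2$ error of paring in $\mathbb R^d$ by $O(m^{-1/(d+1)})$, and later methods reach about $m^{-2}$. In this paper, we treat the Gaussian kernel, in a fixed dimension, with data in a ball whose radius is a fixed multiple of the bandwidth. We prove that the optimal worst-case error is then $m^{-(1+o(1))\log\log m}$. The upper bound is attained by a deterministic algorithm which narrows the bandwidth slightly and runs in time $n(\log m)^{O(1)}$. The lower bound allows every bandwidth matrix. In the same setting, we show that time $O(T)$ suffices to reach expected error $O(1/T)$ with only $T^{(1+o(1))/\log\log T}$ points. Finally, we show that under a nondegeneracy condition the deterministic algorithm preserves the number of modes and barely moves them. All of these results are asymptotic.

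**Key words.** kernel density estimate, coreset, equal-weight quadrature, mean shift

**AMS subject classifications.** 62G07, 65D32, 41A25, 62H30

## 1. Introduction.

Images, video, and sensor records routinely supply millions of feature vectors, and many ways of analyzing them begin by forming a density. The usual choice is the kernel density estimate (KDE), which also underlies mean shift clustering [4]. Its drawback is that it is as large as the data, so that every later computation pays for all $n$ points.

Freedman and Kisilev [8] proposed *paring* the KDE $f$, that is, replacing it by a KDE $\hat f$ with $m\ll n$ points and a new bandwidth $\hat h$. Their main theorem states that sampling from $f$, which takes time $O(m)$, yields

$$E\int (f-\hat f)^2\le 4A\hat h+A^2\hat h^2V+\frac{B}{m\hat h^d}+\frac{ABV}{m\hat h^{d-1}},$$

where $A,B,V$ do not depend on $m$ or $\hat h$. At the best bandwidth, this is of order $m^{-1/(d+1)}$. Later methods have lowered the error to about $m^{-2}$, and there they meet an obstacle. A cluster holding a fraction $1/(2m)$ of the data must seemingly be given either no point or a whole point, and both choices misplace a mass of order $1/m$. We will show that for the Gaussian kernel this obstacle can be removed.

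**1.1. Contributions.** Our first contribution concerns the Gaussian kernel, with the dimension $d$ fixed and the data in a ball whose radius $R$ is a fixed multiple of the bandwidth $h$. We give a deterministic paring algorithm whose squared $L_2$ error is at most

$$m^{-(1+o(1))\log\log m}$$

on every such data set. This is smaller than any power of $1/m$. The second contribution is a matching lower bound, so that the coefficient $1$ in the exponent is exact in every dimension. The two bounds also track the dependence on $R/h$: a superpolynomial rate is possible precisely when $R/h=o(\sqrt{\log m})$.

Two consequences follow for fixed $d$, $R$, and $h$. In time $O(T)$, independent of $n$, one can reach the best possible order of expected error, $1/T$, with $T^{(1+o(1))/\log\log T}$ points. Also, if the critical points of $f$ are quantitatively nondegenerate, then the modes of $f$ and $\hat f$ correspond one to one. The proximity of the modes was raised as a question in [8].

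The scope of these results should be noted. The proof in [8] is written for kernels of compact support. Our upper bounds do not cover such kernels, and we prove that they cannot beat $m^{-2}$ once $R/h$ exceeds a constant. Our constants are large, and we make no claim about practical values of $m$.

**1.2. Relation to prior work.** The simplest improvement of [8] is to subsample the data and keep the bandwidth. A variance computation then gives expected error $O(1/m)$. See [16] for related bounds on approximation by finite mixtures.

Phillips and Tai [18] used discrepancy theory to choose better subsets, and Tai [21] obtained uniform error $O(1/m)$ for the Gaussian kernel in fixed dimension. Dwivedi and Mackey [7] introduced kernel thinning, which was accelerated in [19] and sharpened in [2]. For the Gaussian kernel and bounded data, these methods give squared $L_2$ error $m^{-2}$ up to logarithmic factors. To our knowledge, this is the best earlier guarantee for equal weights and arbitrary data. All of these methods keep the bandwidth, and Proposition 2.3 shows that no such method can do substantially better.

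Turner, Liu, and Rigollet [22] studied subsets with a free bandwidth as estimators of Hölder densities, and proved polynomial lower bounds for equal weights. Their targets have finite smoothness, whereas ours are themselves Gaussian KDEs.

If the weights are free, the problem is a different and easier one. Matching moments up to degree $k$ takes $O(k^d)$ weighted points and gives error $\exp(-(1+o(1))k\log k)$ for bounded data; see Ghosal and van der Vaart [10], and Ma, Wu, and Yang [14] for sharp results on the line. Our pared KDE has only $O((\log m)^d)$ distinct points. It therefore achieves the same tradeoff between error and distinct points, up to a constant factor in their number, while keeping the weights equal.

Our tools come from equal-weight quadrature. The work closest in method is that of Diakonikolas, Kane, Karmalkar, Lee, and Pittas [6]. Using a theorem of Kane [12], they showed that $m$ equally weighted points can match $\Theta(\log m)$ moments of a single Gaussian on the line. They then smoothed these points with a complementary Gaussian to obtain hard instances for learning. We use the same splitting of the variance, but must handle arbitrary mixtures in $\mathbb R^d$, constructively and with the exact leading constant. The idea of moving nodes to make an approximate rule exact is found in [1, 17]. Testing an equal-weight rule at its extreme node goes back to Bernstein; see [9].

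**1.3. Paper outline.** Section 2 formulates the problem, describes the construction, and states the upper and lower bounds. These are proved in sections 3 and 4, respectively; a reader interested mainly in the consequences may pass directly to section 5, which treats running time and modes. Section 6 concludes.

## 2. KDE paring with a narrower bandwidth.

In this section, we fix notation and state the paring problem. We then describe our construction and its guarantees, and examine which of its features are necessary.

**2.1. A brief review of Gaussian KDEs.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\varphi_h(x)=h^{-d}\varphi(x/h)$. The letter $\xi$ denotes a standard Gaussian vector or scalar, independent of everything else. The Gaussian KDE of $x_1,\dots,x_n$ is

$$f(x)=\frac1n\sum_{i=1}^n\varphi_h(x-x_i).$$

We assume throughout that $\|x_i\|\le R$. For a general kernel $K$, which is a square-integrable probability density, and a positive definite bandwidth matrix $\mathbf H$, we write $K_{\mathbf H}(x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}x)$. Bandwidth $h$ means $\mathbf H=h^2\mathbf I$.

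Logarithms are natural. Running times count operations on real numbers, with $\exp$, $\log$, square roots, and integer parts at unit cost.

**2.2. A more compact KDE: The problem.** As in [8, section 2.2], we seek points $\hat x_1,\dots,\hat x_m\in\mathbb R^d$, not necessarily distinct, and a single matrix $\hat{\mathbf H}$ for which

$$J=\int(f-\hat f)^2dx\quad\text{is small, where}\quad \hat f(x)=\frac1m\sum_{j=1}^mK_{\hat{\mathbf H}}(x-\hat x_j).$$

Unless we say otherwise, $K=\varphi$. The answer will be governed by the quantities

$$L=\log m,\qquad \Lambda=(h/R)^2L .$$

We will assume that

$$e^{20}\le\Lambda\le\exp(L^{1/3}). \tag{2.1}$$

If $R/h$ is fixed, then (2.1) holds for all large $m$. Rescaling the data leaves $h^dJ$ unchanged, so all proofs take $h=1$.

**2.3. A more compact KDE via moment matching.** A Gaussian is the convolution of two narrower Gaussians. We may therefore remove a small part of the variance from the kernel and spend it on smoothing the data. We remove enough that $m$ samples of the resulting noise would reach well beyond the radius $R$. A light cluster is then only a small perturbation of a distribution which has many points nearby. The procedure has four steps.

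1. *Split.* Set $\sigma=\log\Lambda/\sqrt\Lambda$ and $\hat h=h\sqrt{1-\sigma^2}$. Let $\rho$ be the law of $x_i/(\sigma h)+\xi$, with $i$ uniformly random.
2. *Discretize.* Find positive weights on a grid which have the same moments as $\rho$ up to a degree $k\approx L$.
3. *Round.* Reserve some points at each site of a small set $Z$. Concentrate the remaining mass on a few sites, and round it to multiples of $1/m$.
4. *Correct.* Move the sites of $Z$ so as to cancel the effect of rounding on the moments. Multiply all locations by $\sigma h$.

**Theorem 2.1.** *There is an absolute constant $C$, and for each $d$ there are $m_0$ and $C_d$, with the following property. Let $m\ge m_0$, assume (2.1), and let $f$ be a Gaussian KDE with bandwidth $h$ and $n$ points in the ball of radius $R$. Then the above procedure gives a Gaussian KDE $\hat f$ with $m$ equally weighted points and bandwidth $\hat h$ such that*

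$$J\le h^{-d}\left(\frac{C\log^2\Lambda}{\Lambda}\right)^{\log m}.$$

*At most $C_d(\log m)^d$ of the points are distinct, and they are computed with their multiplicities, deterministically, in time $n(\log m)^{C_d}$. The same holds if the points of $f$ carry nonnegative weights summing to $1$.*

*Proof.* This is the subject of section 3. ∎

**Theorem 2.2.** *There is an absolute constant $c>0$, and for each $d$ there is $m_0$, with the following property. Let $m\ge m_0$ and assume (2.1). Let $f$ be the Gaussian KDE with bandwidth $h$ of $n=m^4$ points, one at $Re_1$ and the rest at the origin. Then every Gaussian KDE with $m$ equally weighted points and any bandwidth matrix satisfies*

$$J\ge h^{-d}\left(\frac{c}{\Lambda\log\Lambda}\right)^{\log m}.$$

*Proof.* This is the subject of section 4. ∎

Let $J_m$ be the supremum, over data sets of any size in the ball, of the least achievable error. Under (2.1), the two theorems say that

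$$h^dJ_m=m^{-\log\Lambda+O(\log\log\Lambda)}.$$

For fixed $d$, $R$, and $h$, this is $J_m=m^{-(1+o(1))\log\log m}$. Moreover, $J_m$ is nondecreasing in $R$, so the theorems give information outside the range (2.1) as well. They show that $h^dJ_m$ decays faster than every power of $m$ if and only if $\Lambda\to\infty$, that is, $R/h=o(\sqrt{\log m})$.

**2.4. The role of the bandwidth and the kernel.** Since $\hat h/h\to1$ as $\Lambda\to\infty$, one may wonder whether the bandwidth needs to change at all. One may also ask whether the uniform or Epanechnikov kernel would serve equally well. The next result answers both questions. We will use the fact that for any set $S$ of finite volume,

$$\tfrac12\|f-\hat f\|_1=\int(f-\hat f)_+\le\sqrt{\operatorname{vol}(S)\,J}+\int_{S^c}f. \tag{2.2}$$

**Proposition 2.3.** *Fix $d$, $R$, $h$, and $K$. Let the data consist of $2m$ points, one at $Re_1$ and the rest at the origin. There is $c'>0$ such that the following hold for all large $m$.*

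(a) *If $K$ is Gaussian and $\hat{\mathbf H}=h^2\mathbf I$, then $J\ge c'm^{-2}(\log m)^{-d/2}$.*

(b) *If $K$ has compact support and $R/h$ exceeds a constant depending on $K$, then $J\ge c'm^{-2}$ for every $\hat{\mathbf H}$.*

*Proof.* (a) Let $\delta=\|f-\hat f\|_1$. Let $W$ be the first coordinate of a uniformly random $\hat x_j$, and set $U=\cos(\pi W/R)$. The characteristic functions of $f$ and $\hat f$ differ by at most $\delta$. Evaluating them at $\pi e_1/R$ and $2\pi e_1/R$, and dividing by the Gaussian factor, gives

$$EU=1-1/m+O(\delta),\qquad E[1-U^2]=O(\delta).$$

Let $U'\in\{-1,1\}$ be a sign nearest to $U$. Then $|U-U'|\le1-U^2$, so $EU'=1-1/m+O(\delta)$. But $1-EU'$ is an integer multiple of $2/m$, and hence $\delta=\Omega(1/m)$. Now apply (2.2) to a cube of side $O(\sqrt{\log m})$ outside which $f$ has mass at most $m^{-2}$.

(b) Let $K$ be supported in the ball of radius $r$. Let $B_0$ and $B_1$ be the balls of radius $r$ about $0$ and $Re_1$, so that $f$ is supported on $B_0\cup B_1$ and gives $B_1$ mass $1/(2m)$.

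Suppose that one of the $m$ kernels of $\hat f$ gives positive mass to both balls. Then $t=\|\hat{\mathbf H}^{1/2}e_1\|$ satisfies $2rt\ge R-2r$. The mass it gives to $B_0\cup B_1$ is at most the $K$-mass of two slabs of width $2r/t\le4r^2/(R-2r)$. For large $R$, this is less than $3/4$.

Thus either some kernel has at least $1/4$ of its mass outside $B_0\cup B_1$, or each kernel gives more than $3/4$ to one ball and nothing to the other. In the first case take $S=B_0\cup B_1$, and in the second take $S=B_1$. In both cases $|\int_S(f-\hat f)|\ge1/(4m)$, and the Cauchy–Schwarz inequality gives the claim. ∎

## 3. Proof of Theorem 2.1.

In this section, implied constants depend only on $d$, and $m$ is large in terms of $d$. Set

$$a=\frac R\sigma=\frac{\sqrt L}{\log\Lambda},\qquad k=\left\lfloor L-\frac{6L}{\log\Lambda}-3L^{2/3}\right\rfloor .$$

From (2.1) we have $\sigma\le1/2$, $a\le\sqrt k$, and

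$$\frac L2\le L-\frac{10L}{\log\Lambda}\le k,\qquad k+6a\sqrt k+3k^{2/3}\le L. \tag{3.1}$$

Let $\mu$ be the (possibly weighted) distribution of the points $x_i/\sigma$. It is supported in the ball of radius $a$, and $\rho=\mu*\varphi$. Let $\Pi_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$, and let $N=\dim\Pi_k=O(k^d)$. Define

$$b=\big(2k+d+4\lceil k^{2/3}\rceil\big)^{1/2},\qquad s=b+a+1\le3\sqrt k-1 .$$

Let $X$ be the closed ball of radius $s$ about the origin, and write $\|p\|_X=\max_X|p|$. Our grid is $G=\Delta\mathbb Z^d\cap X$, where $\Delta=k^{-\gamma}$ and $\gamma\ge3$ is a constant, depending on $d$, which is fixed in Lemma 3.2.

We will use three classical tools.

*Hermite polynomials* [20]. Let $\mathrm{He}_j(x)=E(x+i\xi)^j$ and $P_j=\mathrm{He}_j/\sqrt{j!}$, and let $P_\alpha(x)=\prod_iP_{\alpha_i}(x_i)$ for a multi-index $\alpha$. These are orthonormal with respect to $\varphi$. On the line,

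$$xP_j=\sqrt{j+1}\,P_{j+1}+\sqrt j\,P_{j-1},\qquad(\varphi P_j)'=-\sqrt{j+1}\,\varphi P_{j+1}. \tag{3.2}$$

The inequality of Indritz [11] and Mehler's formula state that

$$|P_\alpha(x)|\le e^{\|x\|^2/4},\qquad \varphi_{\sqrt{1-\sigma^2}}(x-\sigma z)=\varphi(x)\sum_\alpha\sigma^{|\alpha|}P_\alpha(x)P_\alpha(z). \tag{3.3}$$

The functions $\psi_\alpha(x)=\pi^{-d/4}P_\alpha(\sqrt2x)e^{-\|x\|^2/2}$ are orthonormal in $L_2(\mathbb R^d)$ and bounded by $1$. They are eigenfunctions of $-\sum_i\partial_i^2+\|x\|^2$ with eigenvalues $2|\alpha|+d$. Those with $|\alpha|\le k$ span $\mathcal V_k=\{p\varphi:p\in\Pi_k\}$.

*Markov's inequality on a ball* [13]. For $p\in\Pi_k$, we have $\max_X\|\nabla p\|\le(k^2/s)\|p\|_X\le k^2\|p\|_X$.

*Carathéodory reduction* (see, e.g., [22, section 3.1]). A finite positive measure may be replaced by a positive measure on at most $\dim\Pi_j$ of its atoms without changing the integral of any $p\in\Pi_j$. For finitely many atoms, this costs $O((\dim\Pi_j)^3)$ operations per atom.

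The first lemma is a form of the localization of weighted polynomials studied in [15].

**Lemma 3.1.** *Let $\psi\in\mathcal V_k$ with $\|\psi\|_2=1$. Then $|\psi|\le\sqrt N$ and $\|\nabla\psi\|\le k^{O(1)}$ everywhere, and $\int_{\|x\|>b}|\psi|\le\exp(-k^{1/3}/3)$.*

*Proof.* The first bound follows by expanding in the $\psi_\alpha$ and using the Cauchy–Schwarz inequality. The eigenvalue relation gives

$$\int\big(\|\nabla\psi\|^2+\|x\|^2\psi^2\big)\le(2k+d)\|\psi\|_2^2 .$$

Since $\partial_i\psi\in\mathcal V_{k+1}$, the second bound follows from the first. Since also $x_i\psi\in\mathcal V_{k+1}$, induction on $j$, carried out for all degrees at once, gives

$$\int\|x\|^{2j}\psi^2=\sum_i\int\|x\|^{2j-2}(x_i\psi)^2\le(2k+2j+d)^{j-1}\sum_i\|x_i\psi\|_2^2\le(2k+2j+d)^j .$$

Take $j=\lceil k^{2/3}\rceil$, so that $2k+2j+d=b^2-2j$. Then

$$\int_{\|x\|>b}|\psi|\le(b^2-2j)^{j/2}\left(\int_{\|x\|>b}\|x\|^{-2j}dx\right)^{1/2}=O(b^{d/2})\left(1-\frac{2j}{b^2}\right)^{j/2}\le O(b^{d/2})\,e^{-j^2/b^2}.$$

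For large $k$ we have $j^2/b^2\ge0.4k^{1/3}$, which gives the third bound. ∎

**Lemma 3.2.** *For a suitable $\gamma$, there are weights $w_g$, $g\in G$, such that $\sum_gw_gp(g)=\int p\,d\rho$ for all $p\in\Pi_k$, and*

$$w_g\ge\eta:=\tfrac12\Delta^d(2\pi)^{-d/2}e^{-(s+a)^2/2}.$$

*Proof.* Fix $y$ with $\|y\|\le a$. The cubes of side $\Delta$ centered at the points of $G$ cover the ball of radius $b$ about $y$, and their total volume is $O(k^{d/2})$. Hence, for integrable Lipschitz $F$,

$$\left|\Delta^d\sum_{g\in G}F(g-y)-\int F\right|\le O(k^{d/2})\,\Delta\sup\|\nabla F\|+\int_{\|x\|>b}|F| .$$

Let $F$ be $\psi$ or $\psi^2$, with $\psi$ as in Lemma 3.1. By that lemma, we may fix $\gamma$ so that the right-hand side is at most $1/(4\sqrt N)$.

It follows that the form $\langle\psi,\chi\rangle_y=\Delta^d\sum_g\psi(g-y)\chi(g-y)$ satisfies $\langle\psi,\psi\rangle_y\ge\frac12\|\psi\|_2^2$ on $\mathcal V_k$. There is thus a unique $\chi\in\mathcal V_k$ with

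$$\langle\psi,\chi\rangle_y=\int\psi-\Delta^d\sum_g\psi(g-y)\qquad\text{for all }\psi\in\mathcal V_k. \tag{3.4}$$

Taking $\psi=\chi$ gives $\|\chi\|_2\le1/(2\sqrt N)$, and so $|\chi|\le1/2$ everywhere. Set

$$w_g(y)=\Delta^d\varphi(g-y)\big(1+\chi(g-y)\big).$$

Since $\|g-y\|\le s+a$, we have $w_g(y)\ge\eta$. Applying (3.4) to $\psi(x)=p(x+y)\varphi(x)$ gives $\sum_gw_g(y)p(g)=Ep(y+\xi)$. It remains to set $w_g=\int w_g(y)\,d\mu(y)$. ∎

**Lemma 3.3.** *There is a set $Z\subset G$ with $|Z|\le\dim\Pi_{2k}$ such that $\|p\|_X^2\le4|G|\sum_{z\in Z}p(z)^2$ for all $p\in\Pi_k$.*

*Proof.* Rounding coordinates toward zero shows that each point of $X$ lies within $\sqrt d\,\Delta$ of $G$. Markov's inequality then gives $\max_G|p|\ge\frac12\|p\|_X$. Apply Carathéodory reduction, with degree $2k$, to the uniform probability measure on $G$, and let $Z$ be the resulting support. The resulting weights are at most $1$, so

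$$\sum_{z\in Z}p(z)^2\ge\frac1{|G|}\sum_{g\in G}p(g)^2\ge\frac{\|p\|_X^2}{4|G|}. \qquad ∎$$

**Lemma 3.4.** *Let $M=6sk^4\sqrt{|G|}$. Let $\mathcal E$ be a linear functional on $\Pi_k$ with $\mathcal E(1)=0$ and $|\mathcal E(p)|\le\|p\|_X/(8M^2)$. Then there are vectors $v_z$, $z\in Z$, of length at most $1$ such that*

$$\sum_{z\in Z}\big(p(z+v_z)-p(z)\big)=\mathcal E(p)\qquad\text{for all }p\in\Pi_k .$$

*They can be computed to within $2^{-t}$ in time $tk^{O(1)}$.*

*Proof.* It suffices to consider the space $\Pi^0=\{p\in\Pi_k:p(0)=0\}$. On it, define

$$[p,u]=\sum_{z\in Z}\nabla p(z)\cdot\nabla u(z),\qquad\|p\|_*=[p,p]^{1/2}.$$

Lemma 3.3, applied to each partial derivative, gives $\max_X\|\nabla p\|\le2\sqrt{|G|}\,\|p\|_*$. Therefore $\|p\|_X\le2s\sqrt{|G|}\,\|p\|_*\le M\|p\|_*$, and $[\cdot,\cdot]$ is an inner product.

Let $z\in Z$, let $\|v\|\le k^{-2}$, and let $e$ be a unit vector. Taylor expansion and repeated use of Markov's inequality give

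$$|\partial_e^2p(z+v)|\le\sum_{j\ge0}\frac{(k^2\|v\|)^j}{j!}\,k^4\|p\|_X\le3k^4\|p\|_X\le M\|p\|_* .$$

Hence the remainder $r_z(p,v)=p(z+v)-p(z)-\nabla p(z)\cdot v$ satisfies, for $\|v\|,\|v'\|\le k^{-2}$,

$$|r_z(p,v)-r_z(p,v')|\le M\|p\|_*\,(\|v\|+\|v'\|)\,\|v-v'\|. \tag{3.5}$$

Let $\mathcal B=\{u\in\Pi^0:\|u\|_*\le1/(4M)\}$. For $u\in\mathcal B$ we have $\|\nabla u(z)\|\le\|u\|_*\le k^{-2}$. Define $\Phi(u)\in\Pi^0$ by

$$[p,\Phi(u)]=\mathcal E(p)-\sum_{z\in Z}r_z(p,\nabla u(z))\qquad\text{for all }p\in\Pi^0 .$$

Then $\|\Phi(0)\|_*\le1/(8M)$. By (3.5) and the Cauchy–Schwarz inequality,

$$\|\Phi(u)-\Phi(u')\|_*\le M(\|u\|_*+\|u'\|_*)\|u-u'\|_*\le\tfrac12\|u-u'\|_* .$$

So $\Phi$ is a contraction of $\mathcal B$ into itself. If $u$ is its fixed point, then $v_z=\nabla u(z)$ solves the required equations. Starting from $0$, each iteration of $\Phi$ solves one linear system and at least halves the distance to $u$. ∎

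**Lemma 3.5.** *There are points $z_1,\dots,z_m$ of norm at most $3\sqrt k$, of which $O(k^d)$ are distinct, such that $\frac1m\sum_jp(z_j)=\int p\,d\rho$ for all $p\in\Pi_k$.*

*Proof.* Since $b\le2\sqrt k$ and $a\le\sqrt k$,

$$\tfrac12(s+a)^2=\tfrac12(b+2a+1)^2\le k+2k^{2/3}+6a\sqrt k+O(\sqrt k).$$

By (3.1), it follows that $m\eta\ge\exp(k^{2/3}-O(\sqrt k))$. As $N$ and $M$ are $k^{O(1)}$, the integer $\ell=\lfloor m\eta\rfloor$ is at least $8NM^2$.

The measure $\sum_gmw_g\delta_g-\ell\sum_{z\in Z}\delta_z$ is nonnegative, and its total mass is the integer $m-\ell|Z|$. Reduce it, with degree $k$, to a measure $\sum_iu_i\delta_{g_i}$ with at most $N$ atoms. Round each $u_i$ up or down to an integer $m_i$, keeping the sum unchanged. The functional

$$\mathcal E(p)=\frac1\ell\sum_i(u_i-m_i)\,p(g_i)$$

vanishes on constants and is bounded by $N\|p\|_X/\ell$. Lemma 3.4 therefore applies.

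Take $m_i$ copies of each $g_i$ and $\ell$ copies of each $z+v_z$. This gives $m$ points of norm at most $s+1$, and the sum of $p\in\Pi_k$ over them is

$$\sum_im_ip(g_i)+\ell\sum_{z\in Z}p(z)+\ell\,\mathcal E(p)=m\sum_gw_gp(g)=m\int p\,d\rho. \qquad ∎$$

**Lemma 3.6.** *Let $z_j$ be as in Lemma 3.5, and let $\hat f(x)=\frac1m\sum_j\varphi_{\hat h}(x-\sigma z_j)$. Then for $|\beta|\le2$,*

$$|\partial^\beta(f-\hat f)(x)|\le m^9\sigma^Le^{-\|x\|^2/4}.$$

*Proof.* Since $\hat h^2+\sigma^2=1$, we have $f(x)=\int\varphi_{\hat h}(x-\sigma z)\,d\rho(z)$. A Gaussian integral gives $\int e^{\|z\|^2/4}d\rho\le2^{d/2}e^{a^2/2}$. By (3.3), we may therefore integrate Mehler's formula term by term, obtaining

$$f-\hat f=\sum_\alpha\sigma^{|\alpha|}c_\alpha\,\varphi P_\alpha,\qquad c_\alpha=\int P_\alpha\,d\rho-\frac1m\sum_jP_\alpha(z_j).$$

Here $c_\alpha=0$ for $|\alpha|\le k$, and in general $|c_\alpha|\le2^{d/2}e^{a^2/2}+e^{9k/4}\le m^3$. By (3.2) and (3.3), $|\partial^\beta(\varphi P_\alpha)(x)|\le(|\alpha|+2)e^{-\|x\|^2/4}$. Thus

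$$|\partial^\beta(f-\hat f)(x)|\le m^3e^{-\|x\|^2/4}\sum_{j>k}(j+1)^{d-1}(j+2)\sigma^j\le m^4\sigma^ke^{-\|x\|^2/4},$$

where we have used $\sigma\le1/2$. Finally, $1/\sigma\le\sqrt\Lambda$ and (3.1) give $\sigma^{k-L}\le\Lambda^{5L/\log\Lambda}=m^5$. ∎

*Proof of Theorem 2.1.* Carry out the construction of Lemma 3.5, stopping the iteration of Lemma 3.4 after $t=\lceil L^2\rceil$ steps, and set $\hat x_j=\sigma z_j$. Stopping early changes $\hat f$ and its first two derivatives by $O(2^{-t})$ in every $L_p$ norm. This is negligible, since $\sigma^L\ge\exp(-L^{4/3})$ by (2.1). Lemma 3.6 now gives

$$\|\partial^\beta(f-\hat f)\|_p\le m^{10}\sigma^L=\left(\frac{e^{20}\log^2\Lambda}{\Lambda}\right)^{L/2}\qquad(|\beta|\le2,\ 1\le p\le\infty). \tag{3.6}$$

The case $\beta=0$, $p=2$ is the stated bound. We also record that

$$\|\hat x_j\|\le3\sigma\sqrt L=3R\log\Lambda. \tag{3.7}$$

As for the running time, Lemma 3.2 sets up and solves one system (3.4) for each data point, at a cost of $k^{O(1)}$ each. All remaining steps cost $k^{O(1)}$ in total. ∎

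## 4. Proof of Theorem 2.2.

Again $m$ is large in terms of $d$. In this section we redefine $\ell$ and $k$, setting

$$q=\lceil L/2+\log L\rceil,\qquad\ell=\lceil\sqrt q\,\rceil,\qquad k=2q+8\ell .$$

Then $k$ is even and $L\le k\le L+6\sqrt L$. We say that a real random variable is *$m$-uniform* if it is uniformly distributed on a list of $m$ numbers, with repetitions allowed. We will often use Minkowski's inequality with the bound $(E|\xi|^j)^{1/j}\le\sqrt j$.

**Lemma 4.1.** *Let $W$ be $m$-uniform, and let $z=\max|W|$. There is a polynomial $p$ of degree at most $k$ such that $p\le1$ on $\mathbb R$, $p\ge0$ on $[-z,z]$, and $Ep(W)-Ep(\xi)\ge m^{-3}$.*

*Proof.* It is enough to find $p_0$ of degree at most $k$, nonnegative on $[-z,z]$ and at most $m^{3/2}$ on $\mathbb R$, with $Ep_0(W)-Ep_0(\xi)\ge1/(2m)$. We then take $p=m^{-3/2}p_0$.

First, suppose that $z<2\sqrt q$. Let $U=\ell^{-1/2}\sum_{j=q+3\ell}^{q+4\ell-1}P_j$, so that $EU(\xi)^2=1$. By (3.2),

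$$E[\xi U(\xi)^2]\ge2(1-1/\ell)\sqrt{q+3\ell}.$$

The Cauchy–Schwarz inequality and $q\le\ell^2$ then give

$$E[\xi^2U(\xi)^2]\ge4(1-2/\ell)(q+3\ell)\ge4(q+\ell-6)\ge4q+1 .$$

Take $p_0(x)=(4q-x^2)U(x)^2$. Then $Ep_0(W)\ge0$ and $Ep_0(\xi)\le-1$. By (3.3), $p_0\le4q\ell e^{2q}\le m^{3/2}$.

Now suppose that $z\ge2\sqrt q$. For $0\le j\le q$, let $\lambda_j=(z+\sqrt{z^2-4j})/2$. These numbers decrease and satisfy $\lambda_j=z-j/\lambda_j$. The recurrence $\mathrm{He}_{j+1}(z)=z\,\mathrm{He}_j(z)-j\,\mathrm{He}_{j-1}(z)$ shows by induction that $\mathrm{He}_{j+1}(z)/\mathrm{He}_j(z)\ge\lambda_j$ for $j<q$. Therefore

$$\mathrm{He}_q(z)\ge\left(\frac z2\right)^q\prod_{j=1}^q\left(1+\sqrt{j/q}\right)\ge\left(\frac z2\right)^qe^{q/2},$$

where we have used $\int_0^1\log(1+\sqrt u)\,du=1/2$. Since $q!\le e\sqrt q\,(q/e)^q$, we obtain $P_q(z)^2\ge e^{2q}/(e\sqrt q)\ge4m$. Take

$$p_0(x)=\left(2-\frac{x^2}{z^2}\right)\frac{P_q(x)^2}{P_q(z)^2}.$$

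Then $p_0\ge0$ on $[-z,z]$ and $p_0(\pm z)=1$, so $Ep_0(W)\ge1/m$. On the other hand, $Ep_0(\xi)\le2/P_q(z)^2\le1/(2m)$. Finally, $p_0$ is positive only where $|x|\le\sqrt2z$, and there $|\mathrm{He}_q(x)|\le(|x|+\sqrt q)^q\le(2z)^q$. Hence $p_0\le2\cdot16^q\le m^{3/2}$. ∎

**Lemma 4.2.** *Let $Y$ equal $1$ with probability $\epsilon=m^{-4}$ and $0$ otherwise. Let $W$ be $m$-uniform, and let $\sigma_1,\sigma_2\ge0$ with $\sigma_1\sigma_2=0$. Then for some $1\le j\le k$,*

$$|E(Y+\sigma_1\xi)^j-E(W+\sigma_2\xi)^j|>m^{-12}.$$

*Proof.* Suppose not, and let $z=\max|W|$. By Jensen's inequality, $E(Y+\sigma_1\xi)^k\ge\epsilon$. Hence $(z+\sigma_2\sqrt k)^k\ge\epsilon/2$, and since $k\ge L$,

$$z+\sigma_2\sqrt k\ge e^{-5}. \tag{4.1}$$

If $\sigma_1=0$, then the second moments give $z^2/m+\sigma_2^2\le2\epsilon$, which contradicts (4.1). So $\sigma_1>0$, $\sigma_2=0$, and $z\ge e^{-5}$.

Apply Lemma 4.1 to $W/\sigma_1$ and rescale. We obtain a polynomial $p$ with $p\le1$ on $\mathbb R$, $p\ge0$ on $[-z,z]$, and $Ep(\sigma_1\xi)\le Ep(W)-m^{-3}$. Consequently,

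$$Ep(Y+\sigma_1\xi)\le(1-\epsilon)\big(Ep(W)-m^{-3}\big)+\epsilon\le Ep(W)-\tfrac12m^{-3}. \tag{4.2}$$

Write $p(x)=\sum_ja_j(x/z)^j$. By Bernstein's inequality [5, Chapter 4], a polynomial of degree at most $k$ which is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the complex unit disc. Cauchy's estimate therefore gives $|a_j|\le3^k$. Our supposition now implies that

$$|Ep(Y+\sigma_1\xi)-Ep(W)|\le(k+1)\,3^ke^{5k}m^{-12}\le m^{-5},$$

which contradicts (4.2). ∎

**Lemma 4.3.** *There is an absolute constant $c_0\in(0,1)$ such that, in the setting of Theorem 2.2,*

$$\|f-\hat f\|_1>\delta:=\left(\frac{c_0}{\Lambda\log\Lambda}\right)^{L/2}.$$

*Proof.* Suppose that $\|f-\hat f\|_1\le\delta$, and set $D=\sqrt{\log(1/\delta)}$. By (2.1), $D^2\ge10L$ and $R\le\sqrt L$. The first coordinates of samples from $f$ and $\hat f$ have the form

$$V=RY+\xi,\qquad\hat V=RW+t\xi,$$

where $Y$ is as in Lemma 4.2, $W$ is $m$-uniform, and $t^2=\hat{\mathbf H}_{11}$. Their densities differ by at most $\delta\le m^{-10}$ in $L_1$.

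We first bound $t$ and $W$. Since $\Pr(|V|\le1)\ge2/3$ and $\Pr(|\hat V|\le1)\le0.8/t$, we have $t\le2$. Also $\Pr(|V|\ge3\sqrt L)\le2m^{-2}$. If some value of $R|W|$ were at least $3\sqrt L$, we would have $\Pr(|\hat V|\ge3\sqrt L)\ge1/(2m)$, which is impossible. Thus both $|V|$ and $|\hat V|$ are at most $D+2|\xi|$, and each exceeds $5D$ with probability at most $2e^{-2D^2}=2\delta^2$.

Next, we remove the Gaussian noise common to $V$ and $\hat V$. Let $v=\min(1,t^2)$, and for $1\le j\le k$ let $g_j(x)=E(x+i\sqrt v\,\xi)^j$. These polynomials satisfy $Eg_j(y+\sqrt v\,\xi)=y^j$, so that

$$Eg_j(V)=R^jE(Y+\sigma_1\xi)^j,\qquad Eg_j(\hat V)=R^jE(W+\sigma_2\xi)^j,$$

with $\sigma_1=\sqrt{1-v}/R$ and $\sigma_2=\sqrt{t^2-v}/R$. Note that $\sigma_1\sigma_2=0$.

We have $|g_j(x)|\le(|x|+D)^j$. The second moments of $g_j(V)$ and $g_j(\hat V)$ are therefore at most $(2D+2\sqrt{2j})^{2j}\le(4D)^{2j}$. Splitting the expectations at $|x|=5D$, and using the Cauchy–Schwarz inequality on the tails, gives

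$$|Eg_j(V)-Eg_j(\hat V)|\le(6D)^j\delta+2\sqrt2\,(4D)^j\delta\le4\delta(6D)^j .$$

Since $D\ge R$, every moment difference in Lemma 4.2 is at most $4\delta(6D/R)^k$.

Let $\kappa=1+\log(1/c_0)$. Then $(D/R)^2=\frac\Lambda2\log(\Lambda\log\Lambda/c_0)\le\kappa\Lambda\log\Lambda$, and so

$$4\delta(6D/R)^k\le4c_0^{L/2}(36\kappa)^{k/2}(\Lambda\log\Lambda)^{(k-L)/2}\le4\big(36e\kappa\sqrt{c_0}\big)^L .$$

In the last step, we have used $k\le2L$ and $(\Lambda\log\Lambda)^{(k-L)/2}\le\Lambda^{6\sqrt L}\le e^L$, which follows from (2.1). Choose $c_0$ so that $36e\kappa\sqrt{c_0}\le e^{-13}$. Then all the moment differences are at most $m^{-12}$, contradicting Lemma 4.2. ∎

*Proof of Theorem 2.2.* Let $\delta$ and $D$ be as above, and let $S=[-3D,3D]^d$. Then $\int_{S^c}f\le2d\delta^2\le\delta/4$. By (2.2) and Lemma 4.3, $J\ge\delta^2/(16(6D)^d)$. Since $D\le L$ for large $m$, this is at least $\delta^2/m$. The theorem follows with $c=c_0/e$. ∎

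## 5. Fast paring and mean shift.

In this section, $d$, $R$, and $h$ are fixed, and implied constants may depend on them. We first consider paring in time independent of $n$, and then turn to the modes.

**5.1. Complexity analysis.** An attraction of the method of [8] is that it does not read all of the data. Combining sampling with Theorem 2.1 retains this feature.

**Theorem 5.1.** *Let $f$ be a Gaussian KDE with bandwidth $h$ and data in the ball of radius $R$. For large $T$, one can construct in time $O(T)$, independent of $n$, a Gaussian KDE with $m=T^{(1+o(1))/\log\log T}$ equally weighted points such that $E[J]=O(1/T)$.*

*Proof.* Draw $T$ data points uniformly with replacement, and let $f_1$ be their KDE with bandwidth $h=1$. By independence, $E\|f-f_1\|_2^2\le\|\varphi\|_2^2/T$.

Divide $[-R,R]^d$ into $O(\sqrt T)$ cubes of side $O(T^{-1/(2d)})$. In each cube, apply Carathéodory reduction with degree $d-1$. This costs $O(T)$ in total and gives a weighted KDE $f_2$ on $O(\sqrt T)$ of the data points. The map $y\mapsto\varphi(\cdot-y)\in L_2$ has bounded derivatives of order $d$, so Taylor expansion in each cube gives $\|f_1-f_2\|_2=O(T^{-1/2})$.

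Finally, apply Theorem 2.1 to $f_2$ with $m=\lceil T^{(1+\theta)/\log\log T}\rceil$, where $\theta=(\log\log T)^{-1/2}$. For this choice,

$$\log\frac{\Lambda}{C\log^2\Lambda}=\log\log T-O(\log\log\log T),$$

so that $\|f_2-\hat f\|_2^2\le1/T$ for large $T$. This step takes time $\sqrt T(\log m)^{O(1)}$, and listing the points takes time $O(m)$. Both are $O(T)$. ∎

For the same order of running time, the bound of [8] is $T^{-1/(d+1)}$ with $T$ points. The size in Theorem 5.1 is optimal to leading order in the exponent: by Theorem 2.2, for fixed $\theta>0$, no choice of $m\le T^{(1-\theta)/\log\log T}$ guarantees error $O(1/T)$. (If $m$ is much smaller than this threshold, repeat each point to bring $m$ within a factor of $2$ of it.) The running time is optimal as well, by the following standard argument.

**Proposition 5.2.** *For any kernel $K$, a randomized algorithm which reads at most $T\le n/2$ data points has $E[J]=\Omega(1/T)$ on some data set of size $n$ in the ball of radius $R$.*

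*Proof.* Choose $u$ uniformly in $[0,1]$. Place each data point independently at $Re_1$ with probability $u$, and at $0$ otherwise. Let $\bar u$ be the fraction placed at $Re_1$. Then $f=K+\bar ug$, where $g=K(\cdot-Re_1)-K\ne0$. Projecting $\hat f-K$ onto $g$ yields an estimate $\hat u$ with $J\ge\|g\|_2^2(\hat u-\bar u)^2$.

We may assume that exactly $T$ distinct points are read. Given these, $u$ has a beta distribution, whose variance has mean $1/(6(T+2))$. At least half of the points are unread, so the conditional variance of $\bar u$ is at least a quarter of that of $u$. Hence $E[J]\ge\|g\|_2^2/(24(T+2))$ on average over the data. ∎

**5.2. Proximity of the modes.** Mean shift searches for the modes of a KDE. With the KDE of Theorem 2.1, one mean shift step costs $O((\log m)^d)$, as only the distinct points need to be visited. It is pointed out in [8] that closeness in $L_2$ does not control the modes. Our estimate (3.6) includes derivatives, however, and a standard perturbation argument applies (compare [3]).

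Call $f$ *$\lambda$-nondegenerate* if, at each $x$ with $\|x\|\le R+h$ and $\|\nabla f(x)\|\le\lambda$, all eigenvalues of the Hessian of $f$ have absolute value at least $\lambda$. By compactness, this holds for some $\lambda>0$ whenever all critical points of $f$ are nondegenerate.

**Theorem 5.3.** *Fix $\lambda>0$, and let $f$ and $\hat f$ be as in Theorem 2.1, with $f$ being $\lambda$-nondegenerate. If $m$ is large in terms of $d$, $R$, $h$, and $\lambda$, then there is a bijection between the critical points of $f$ and those of $\hat f$. It preserves the signature of the Hessian and moves each point by at most $m^{-(1/2-o(1))\log\log m}$. In particular, $f$ and $\hat f$ have the same number of modes.*

*Proof.* By (3.6), the gradients and Hessians of $f$ and $\hat f$ differ everywhere by at most $\varepsilon=m^{-(1/2-o(1))\log\log m}$.

A critical point of a Gaussian KDE is a convex combination of its points. Those of $f$ therefore have norm at most $R$. By (3.7), those of $\hat f$ have norm at most $R'=3R\log\Lambda=O(\log L)$. For $R+1\le\|x\|\le R'$, we have

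$$-\nabla f(x)\cdot\frac{x}{\|x\|}\ge f(x)\ge(2\pi)^{-d/2}e^{-(R+R')^2/2}>\varepsilon .$$

So all critical points of $\hat f$ have norm at most $R+1$.

Let $x_0$ be a critical point of either function. Both gradients have norm at most $\varepsilon\le\lambda$ at $x_0$, so the Hessian $Q$ of $f$ at $x_0$ satisfies $\|Q^{-1}\|\le1/\lambda$. The third derivatives of $f$ are bounded in terms of $d$. Hence there is $r=r(d,\lambda)>0$ such that, for large $m$, both Hessians are within $\lambda/2$ of $Q$ on the closed ball of radius $r$ about $x_0$.

For $F\in\{f,\hat f\}$, the map $x\mapsto x-Q^{-1}\nabla F(x)$ is $\frac12$-Lipschitz on this ball and moves $x_0$ by at most $\varepsilon/\lambda\le r/2$. By the contraction principle, $F$ has exactly one critical point in the ball. This point lies within $2\varepsilon/\lambda$ of $x_0$, and the Hessian there has the signature of $Q$. Pairing critical points of $f$ and $\hat f$ which lie within distance $r$ of each other gives the bijection. ∎

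## 6. Conclusion.

We have determined the worst-case error of paring a Gaussian KDE, to leading order in the exponent, for bounded data in a fixed dimension. A slight narrowing of the bandwidth lowers this error from about $m^{-2}$ to $m^{-(1+o(1))\log\log m}$, and no choice of points and bandwidth matrix improves the leading term. The construction takes nearly linear time, can be combined with sampling, and preserves the modes of a nondegenerate KDE. It remains to close the gap of $O(\log^3\Lambda)$ between the bases in Theorems 2.1 and 2.2, and to learn whether a version of the method is useful for moderate $m$.
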